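# How much an evolution strategy must remember to minimize positive definite quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evolution strategies that adapt the shape of their mutations are analyzed on positive definite quadratic forms in $\mathbb R^n$ with condition number at most $\kappa$. We ask how the long-run speed of such a strategy depends on the size of the model it adapts.

We consider translation- and scale-invariant strategies that carry a search point, a step size, and $S$ further bits from one generation to the next. A generation may use up to $n^2/40$ function evaluations, and nonzero moves must have at most $2^S$ times a Gaussian density. Let $n,\kappa\ge C$ and $n\log_2 n\le S\le n^2/C$, where $C$ is an absolute constant. It is proved that for every such strategy there is a form on which, from every non-optimal starting point, it almost surely needs
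$$\Omega\big(\min\{\,n\sqrt\kappa,\ n^2/\sqrt S\,\}\big)$$
evaluations per halving of the approximation error in the long run. Thus, for $\kappa\to\infty$, making all forms as easy as SPHERE takes $\Omega(n^2)$ bits, however long the strategy is given to adapt.

For strategies that may use differences of function values, the bound is tight when $Cn\log_2 n\le S\le n^2/\kappa$, and $O(n^2\log(n\kappa))$ bits suffice for $O(n)$ evaluations per halving. A corresponding lower bound is proved for arbitrary black-box algorithms that receive $S$ bits of advice about the Hessian.

*Keywords:* Continuous optimization; Covariance matrix adaptation; Limited memory; Lower bounds on runtime

## 1. Introduction

Direct search methods for $\mathbb R^n$ can be classified by what they keep from one step to the next. The (1+1) evolution strategy (ES) with isotropic mutations keeps a search point and a step size. Covariance matrix adaptation (CMA) [12] also keeps an $n\times n$ matrix, which is meant to learn the shape of the level sets. Since quadratic storage is prohibitive for large $n$, many strategies in between have been designed, with diagonal or low-rank models [1,15,20]. It is clear that such a model cannot represent every Hessian. It is much less clear whether some other compact summary, used in some other way, could do the job of the full matrix.

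What happens without a model is well understood. Jägersküpper [13] proved that the (1+1) ES with the 1/5-rule needs $\Theta(n)$ evaluations to halve the error on forms of bounded condition number, just as on $\text{SPHERE}(x)=|x|^2$. On certain forms of condition number $\kappa$ it needs $\Theta(\kappa n)$ once the process has stabilized. He regarded CMA as beyond the reach of such an analysis. Morinaga et al. [17] extended the upper bound in terms of the trace of the Hessian. A few additional vectors already help: Lobanov's comparison-based method [14] uses $O(n\sqrt\kappa)$ comparisons per halving.

Lower bounds for general algorithms have also been obtained. For matrix–vector products see Braverman et al. [4], who use Wishart matrices, and Dereziński et al. [5]. For function values and comparisons see Wu et al. [21], Dorn et al. [6], and Lobanov [14], whose bound has order $n\sqrt\kappa$ for $\kappa\le n^2$ at a fixed accuracy. The work closest to our proof is [6]. There, as here, a function value is treated as a linear measurement of a Wishart matrix, and a transcript as an affine slice of the positive definite cone.

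Bounds of this kind cannot answer our question. A quadratic function is determined by $O(n^2)$ of its values, so a lower bound that ignores memory only describes an initial period of learning. An ES may spend any amount of time on adaptation, and we are interested in its speed afterwards. Trade-offs between memory and queries are known for nonsmooth convex functions [16]. Bounds on the description length of preconditioners are known for a class of stochastic regression methods [19]. We know of no earlier bound that covers arbitrary uses of a stored model on quadratic forms with exact evaluations.

We prove such a bound for the strategies defined in Section 1.1. In the parameter range given in the abstract, $S$ bits of memory force $\Omega(\min\{n\sqrt\kappa,n^2/\sqrt S\})$ evaluations per halving in the long run (Theorem 10). For $\kappa=n^{0.1}$, for instance, $n^{1.9}$ bits allow no better order of speed than $O(n\log n)$ bits.

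The main tool is a bound on lucky runs (Theorem 8). On forms of condition number $O(n^2/k^2)$, no algorithm with $n^2/20$ evaluations can guarantee accuracy $e^{-Ck}$ with probability above $e^{-k^2}$, where $C\le k\le n/C$. This probability is small enough for the standard device of guessing the contents of the memory.

### 1.1. The algorithms

Let $\mathcal N$ denote the standard Gaussian measure on $\mathbb R^n$.

**Definition 1.** An *$S$-bit strategy* has a number $q$ of evaluations per generation, $1\le q\le n^2/40$, and a function $a:\{0,1\}^S\to\mathbb R_{>0}$. Its state consists of a search point $c\in\mathbb R^n$, a step size $\sigma>0$, and a string $s\in\{0,1\}^S$. A generation proceeds as follows.

1. For $i=1,\dots,q$, choose $m_i\in\mathbb R^n$ and observe $F(m_i)$, where $F(m):=(f(c+\sigma m)-f(c))/\sigma^2$.
2. Choose a move $m\in\mathbb R^n$ and a string $s'$.
3. Set $c:=c+\sigma m$, $\sigma:=a(s')\sigma$, and $s:=s'$.

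The choices may depend on $s$ and on the random numbers and observations of the current generation, but on nothing else. For every function and every state we require
$$\mathsf P\{m\in B\}\le 2^S\,\mathcal N(B)\qquad\text{for all Borel sets }B\subseteq\mathbb R^n\setminus\{0\}.\tag{G}$$

The point $c$ and the step size $\sigma$ have unlimited precision, and computation within a generation is unrestricted. Selection need not be elitist or based on comparisons. The purpose of (G) is to keep the digits of $c$ from serving as additional memory.

Gaussian mutations satisfy (G) as follows. Suppose that $m_i=B_sg_i$, with independent standard Gaussian vectors $g_i$. Suppose that the move is either $0$ or $\sum_i\omega_im_i$, where selection picks $\omega$ from $W$ fixed weight vectors. If $|\omega|$ and the singular values of $B_s$ lie in $[2^{-w},1]$, a union bound over $\omega$ gives (G) for $S\ge 2wn+\log_2W$. So a strategy of this kind that stores $j\ge1$ vectors with $w$ bits per entry, and selects by ranks, has $S=O(jwn+q\log q)$. This is the form that diagonal and low-rank CMA take in finite precision.

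### 1.2. The function scenario

A *positive definite quadratic form* (PDQF) here includes translations:
$$f(x)=(x-x^*)^\top Q\,(x-x^*)+f^*,\qquad Q\succ0 .$$
Its condition number is that of $Q$, and the *approximation error* of $x$ is $f(x)-f^*$. If $c_j$ is the search point after $j$ generations, the *rate* of the run is
$$\limsup_{j\to\infty}\ \frac1{qj}\,\log_2\frac{f(c_0)-f^*}{f(c_j)-f^*}.$$
This is the number of halvings per evaluation. No finite period of adaptation affects it.

Section 2 collects some tools. Section 3 proves the bound on lucky runs, and Section 4 applies it to strategies with bounded memory. Section 5 concludes.

## 2. Preliminaries

Throughout, $n$ is larger than a suitable absolute constant, and all constants are absolute. Algorithms are Borel measurable and defined for every sequence of answers.

For symmetric matrices we write $\langle X,Z\rangle=\operatorname{tr}XZ$, and $|X|$ for the corresponding Frobenius norm. The operator norm is $\|X\|$. Eigenvalues are numbered in increasing order, and those of $M$ are $\lambda_1,\dots,\lambda_n$.

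**Schur complements.** If $M$ is positive definite on a subspace $U$, its Schur complement $M/U$ is a symmetric operator on $U^\perp$. We have $M\succ0$ if and only if $M/U\succ0$. In that case $(M/U)^{-1}$ is the compression of $M^{-1}$ to $U^\perp$. By interlacing, the $i$th eigenvalue of $M/U$ is then at least $\lambda_i$, and it does not decrease when $U$ is enlarged.

**Measurements.** A *measurement* of $M$ returns $\langle Z,M\rangle$ for a chosen $Z$. A product $Mv$ costs $n$ measurements. A deterministic adaptive procedure with a bounded number of measurements partitions an affine space of matrices into affine subspaces, one for each transcript. We call these *slices*. Orthonormalizing the measurements and applying Fubini's theorem once per measurement gives:

(F) Lebesgue measure on the space is a mixture of the Lebesgue measures on the slices. In particular, conditioning a density on the transcript restricts it to the slice.

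**Concentration.** Let $\pi$ have density proportional to $\exp(-\beta n|M-Y|^2/2)$ on a convex subset of an affine space $\mathcal B$. Let $\bar M$ be its mean, and let $\Pi$ be the orthogonal projection onto the direction space of $\mathcal B$. By the Brascamp–Lieb inequality [3], $\langle Z,M\rangle$ has variance at most $|\Pi Z|^2/(\beta n)$ under $\pi$ and under all its exponential tilts. Hence
$$\pi\{\langle Z,\bar M-M\rangle>x|\Pi Z|\}\le e^{-\beta nx^2/2}\qquad(x>0).\tag{1}$$

**Wishart matrices.** Let $\nu$ be the distribution with density proportional to $e^{-n\operatorname{tr}M}$ on the positive definite cone. Put $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$ and
$$I_{p,r}(z)=\int_{0<\lambda_1<\dots<\lambda_p}\Delta(\lambda)\prod_{i=1}^p(\lambda_i+z)^re^{-n\lambda_i}\,d\lambda .$$
Under $\nu$, the eigenvalues have density $\Delta(\lambda)e^{-n\sum\lambda_i}/I_{n,0}(0)$. The Laguerre case of Selberg's integral [9] states that
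$$I_{p,r}(0)=n^{-p(p+1)/2-rp}\prod_{j=1}^p\frac{\Gamma(j/2)\,\Gamma(r+(j+1)/2)}{\Gamma(1/2)}.\tag{2}$$
We shall work in the compact convex set
$$\mathcal K=\{M:\ 0\prec M\preceq5I,\ \det M\ge e^{-3n}\}.$$

**Lemma 2.** *Under $\nu$, the eigenvalue $\lambda_1$ is exponentially distributed with mean $n^{-2}$. For $e^{-n}\le\varepsilon\le n^{-2}$ and $\delta,\eta\in(0,1]$, the event*
$$M\in\mathcal K,\qquad \varepsilon\le\lambda_1\le(1+\eta)\varepsilon,\qquad\lambda_2-\lambda_1\ge\delta,\qquad\sum_{i\ge2}\frac1{\lambda_i-\lambda_1}\le4n^2$$
*has probability at least $\eta n^2\varepsilon\,e^{-n^2\delta}/15$.*

**Proof.** In the variables $\lambda_1$ and $y_i=\lambda_{i+1}-\lambda_1$, the density is proportional to $e^{-n^2\lambda_1}\Delta(y)\prod y_ie^{-ny_i}$. This proves the first claim. It also shows that $y$ is independent of $\lambda_1$ and is distributed as the spectrum of $XX^\top/(2n)$, where $X$ is a standard Gaussian $(n-1)\times(n+2)$ matrix.

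We use three classical facts about this spectrum [10,18].

- $\mathsf E\sum1/y_i=n(n-1)$.
- $\max y_i\to2$ in probability.
- $n^{-1}\sum\ln y_i\to-1-\ln2$ in probability, because $\det XX^\top$ is a product of independent $\chi^2$ variables with $4,\dots,n+2$ degrees of freedom.

So the set of $y$ with $\sum1/y_i\le4n^2$, $\max y_i\le3$ and $\prod y_i\ge e^{-2n}$ has probability at least $1/2$. Adding $\delta$ to every $y_i$ multiplies the density by at least $e^{-n^2\delta}$. Independently, $\lambda_1\in[\varepsilon,(1+\eta)\varepsilon]$ has probability at least $e^{-2}\eta n^2\varepsilon$. If this holds and $y$ lies in the shifted set, all four conditions are met. □

## 3. Algorithms with unbounded memory (the probability of a lucky run)

We first study an auxiliary task. Given $\varepsilon$ and measurements of $M\sim\nu$, find a unit vector $v$ with
$$|Mv-\varepsilon v|\le\varepsilon/2.\tag{3}$$
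Once $Mv$ has been measured, every matrix in a successful slice has an eigenvalue near $\varepsilon$.

The idea is to dilate the positive definite part of the slice by the factor $1+k^2/n^2$. This multiplies its volume by $e^{\Omega(k^2)}$. We then push the dilated set back into the cone, which drives some eigenvalues almost to zero. These eigenvalues are repelled by the one near $\varepsilon$, so there is little room for the resulting matrices. Successful slices must therefore be rare.

The computation is a smooth version of Steiner's formula for the semidefinite cone; compare [2]. We also use the device of revealing a noisy copy of $M$, which comes from stochastic localization [7,8].

### 3.1. A single transcript

Fix $\beta=10^{-5}$ and $\gamma=e^{-100}/4$.

**Lemma 3.** *There is a constant $C_0\ge1$ with the following property. Let $\pi$ be as in (1) and supported in $\mathcal K$. With $\pi$-probability at least $3/4$, for all $r\ge1$ and all $Z\succeq0$ of rank at most $r$,*
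$$\langle Z,\bar M-M\rangle\le C_0\sqrt r\,|\Pi Z|+\tfrac\gamma4\operatorname{tr}Z.\tag{4}$$

**Proof.** We may assume $\operatorname{tr}Z=1$ and $r\le n$. Then $Z=\sum_{l\le r}w_lw_l^\top$ with orthogonal vectors satisfying $|w_l|^2\le1/l$.

Let $\rho\in(0,1)$. Partition the ball of radius $l^{-1/2}$ into at most $(5r/(\rho l))^n$ cells of diameter at most $\rho\sqrt l/r$. This gives at most $(5e/\rho)^{nr}$ product cells. From each product cell that contains an orthogonal tuple, select one such tuple.

Let $(w_l^\circ)$ be the tuple selected from the cell of $(w_l)$, and let $Z^\circ$ be its matrix. With $e_l=w_l-w_l^\circ$ we have
$$Z-Z^\circ=\sum_l w_le_l^\top+\sum_l e_l(w_l^\circ)^\top .$$
Each summand has norm at most $\rho/r$. So $Z-Z^\circ$ has trace norm at most $2\rho$ and, by orthogonality, Frobenius norm at most $2\rho/\sqrt r$.

Apply (1) to every selected matrix with $x=C_0\sqrt r$, where $C_0^2=2(\ln(5e/\rho)+2)/\beta$. The total failure probability is at most $\sum_re^{-2nr}\le1/4$. If there is no failure, then $\|\bar M-M\|\le5$ gives
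$$\langle Z,\bar M-M\rangle\le C_0\sqrt r\,|\Pi Z|+2C_0\rho+10\rho .$$
Since $C_0\rho\to0$ as $\rho\to0$, a small enough constant $\rho$ yields (4). □

Let $1\le k\le n$, and put
$$\delta=k^2/n^2,\qquad\zeta=320\,C_0^2\,\delta/\gamma^2 .$$
For $t>0$ we define a function $G=\sum_{r=0}^{n-1}G_r$ on positive definite matrices, which will bound a Jacobian. Let
$$D_r=\prod_{r<i\le j\le n}\min\{2,\,1+t/(\lambda_i\lambda_j)\}.$$
Set $G_0=\mathbb 1_{\{\lambda_1\le2\varepsilon\}}D_0$ and, for $r\ge1$,
$$G_r=\Big(\frac{8\zeta^2}t\Big)^{r(r+1)/2}\prod_{l\le r}\Big(1+\frac{\zeta\lambda_l}t\Big)^{-(r+1)}\cdot\Big(\frac{6\varepsilon}\zeta\prod_{i>r}\Big(1+\frac\zeta{\lambda_i}\Big)\Big)^r\cdot D_r .$$

**Lemma 4.** *Let $t<\varepsilon^2/4$, let $M\succ0$ and $v$ satisfy (3), and let $U$ be a proper subspace containing $v$. Let $h_i$ be the eigenvalues of $M/U$, and let $r$ be the number of these that are at most $\sqrt t$. If $\sum_{l\le r}t/h_l\le\zeta r$, then*
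$$\prod_{i\le j}\Big(1+\frac t{h_ih_j}\Big)\le G_r(M).$$

**Proof.** The factors with $i,j>r$ contribute at most $D_r$, because $h_i\ge\max\{\lambda_i,\sqrt t\}$ for $i>r$. Since (3) implies $\lambda_1\le2\varepsilon$, this settles the case $r=0$.

Let $r\ge1$ and $u_l=t/(\zeta h_l)$, so that $\sum_{l\le r}u_l\le r$. A factor with $i,j\le r$ is at most $2t/(h_ih_j)$. These factors therefore contribute at most $(2\zeta^2/t)^{r(r+1)/2}\prod_{l\le r}u_l^{r+1}$. By the inequality of arithmetic and geometric means,
$$\prod_{l\le r}u_l=\prod_{l\le r}\frac{1+u_l}{1+1/u_l}\le2^r\prod_{l\le r}\Big(1+\frac{\zeta\lambda_l}t\Big)^{-1}.$$
This gives the first part of $G_r$.

By the same inequality of means, the mixed factors contribute at most $\prod_{i>r}(1+\zeta/h_i)^r$. Let $H_0=M/\mathbb Rv$ have eigenvalues $\mu_i$, so that $\lambda_i\le\mu_i\le h_i$. It remains to show
$$\prod_{i>r}(1+\zeta/\mu_i)\le\frac{6\varepsilon}\zeta\prod_{i>r}(1+\zeta/\lambda_i).\tag{5}$$

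Write $Mv=\alpha v+w$ with $w\perp v$. By (3), $|w|\le\varepsilon/2\le\alpha\le3\varepsilon/2$. We have
$$M^{-1}=R\begin{pmatrix}1/\alpha&0\\0&H_0^{-1}\end{pmatrix}R^\top,\qquad R=\begin{pmatrix}1&-w^\top/\alpha\\0&I\end{pmatrix}.$$
The matrix $R$ has norm at most 2 and is the identity on a hyperplane. So at most one of its singular values exceeds 1, and its $r$th exterior power has norm at most 2. As $\mu_r\le\sqrt t<\alpha$, taking exterior powers gives $\prod_{l\le r}(\mu_l/\lambda_l)\le4$. Consequently,
$$\prod_{l\le r}(1+\zeta/\lambda_l)\le4\prod_{l\le r}(1+\zeta/\mu_l).$$
On the other hand, $(M+\zeta I)/\mathbb Rv\succeq H_0+\zeta I$. Taking determinants yields
$$(1+\zeta/\alpha)\prod_i(1+\zeta/\mu_i)\le\prod_i(1+\zeta/\lambda_i).$$
The last two inequalities imply (5). □

The next lemma is the core of the argument. It applies to every successful slice, whichever algorithm produced it.

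**Lemma 5.** *Let $\mathcal A$ be an affine space of symmetric matrices of codimension at most $n^2/10$. Suppose that, for some unit vector $v$, the product $Mv$ is constant on $\mathcal A$ and satisfies (3). Then, for all $t$ below a positive threshold that depends only on $n,k,\varepsilon$,*
$$\int_{\mathcal A\cap\{M\succ0\}}G(M)\,dM\ \ge\ \tfrac14e^{k^2/10}\operatorname{vol}(\mathcal A\cap\mathcal K).$$

**Proof.** Assume that the volume is positive, and let $M$ be uniform on $\mathcal A\cap\mathcal K$.

*Step 1: refining the slice.* Let $Y$ be $M$ plus an independent centered Gaussian symmetric matrix with variance $1/(\beta n)$ in every direction. Write $\varphi_Y(M)$ for the density of $Y$ given $M$. By Markov's inequality, with probability at least $3/4$,
$$|M-Y|\le2\sqrt{n/\beta}.\tag{6}$$

Reveal $Y$ and set $U=\mathbb Rv$. As long as some unit vector $w\perp U$ has $\mathsf E[w^\top(M/U)w]<\gamma$, conditionally on everything revealed, reveal $Mw$ and add $w$ to $U$. Declare failure when $J=\lfloor n/10\rfloor$ vectors have been added.

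The numbers $w^\top(M/U)w$ met in this process have expected sum at most $\gamma J$. They are Cholesky pivots of $M$ in a suitable orthonormal basis. All $n$ pivots are at most 5, and their product is at least $e^{-3n}$. In case of failure, our $J$ numbers therefore have product at least $e^{-5n}$, and hence sum at least $e^{-100}J$. So failure has probability at most $1/4$.

Suppose the process stops without failure, in a slice $\mathcal B$. Then $\dim\mathcal B\ge0.3n^2$. By (F), the conditional law of $M$ has density proportional to $\varphi_Y$ on $\mathcal B\cap\mathcal K$. Let $\bar M$ and $\Pi$ be as in (1).

Every matrix $X$ in the direction space of $\mathcal B$ vanishes on $U$, so we may regard it as an operator on $U^\perp$. The function $H(M):=M/U$ then satisfies $H(M+X)=H(M)+X$ on $\mathcal B$. In particular it is affine, and the stopping rule gives
$$\gamma I\preceq H(\bar M)\preceq5I .$$

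Let $\mathcal G$ be the set of $M\in\mathcal B\cap\mathcal K$ that satisfy (6) and satisfy (4) for all $r$ and $Z$. Let $\mathcal G$ be empty in case of failure. By Lemma 3 and the two estimates above,
$$\mathsf P\{M\in\mathcal G\}\ge1/4.\tag{7}$$

*Step 2: dilating and pushing back.* On $\mathcal B_+=\mathcal B\cap\{M\succ0\}$ define
$$\Psi(M')=M'-t\,\Pi\big(H(M')^{-1}\big).$$
For $X\in\mathcal B$, the equation $\Psi(M')=X$ characterizes the minimizer of $\frac12|M'-X|^2-t\ln\det H(M')$ on $\mathcal B_+$. This function is strictly convex and tends to infinity at the boundary and at infinity. So $\Psi$ is a bijection onto $\mathcal B$.

Let $h_i$ be the eigenvalues of $H'=H(M')$. The derivative of $\Psi$ is a compression of the operator $V\mapsto V+tH'^{-1}VH'^{-1}$. The eigenvalues of this operator are $1+t/(h_ih_j)$ for $i\le j$, and all exceed 1. Thus $\Psi$ is a diffeomorphism, and
$$\det D\Psi(M')\le\prod_{i\le j}\Big(1+\frac t{h_ih_j}\Big).\tag{8}$$

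For $M\in\mathcal G$ put
$$X=M+\delta(M-\bar M),\qquad M'=\Psi^{-1}(X),\qquad Z=tH'^{-1}.$$
Then $M'=X+\Pi Z$ and $\langle Z,H'\rangle\le tn$.

*Step 3: the Jacobian is at most $G(M')$.* The last two relations give
$$|\Pi Z|^2+\langle Z,H(X)\rangle\le tn .$$
We have $H(X)\succeq-5\delta I$ and $H(\bar M)-H(X)=(1+\delta)(\bar M-M)$. It follows that
$$|\Pi Z|^2\le5\delta\operatorname{tr}Z+tn,\qquad\langle Z,\bar M-M\rangle\ge\tfrac\gamma2\operatorname{tr}Z-tn.\tag{9}$$

Let $r$ be the number of $h_i\le\sqrt t$, and let $\tau=\sum_{l\le r}t/h_l$. Suppose $r\ge1$. Split $Z$ into its part on these $r$ eigenvectors and a positive semidefinite remainder, whose trace is at most $n\sqrt t$. Applying (4) to the first part and using (9), we obtain
$$\tfrac\gamma4\tau\le C_0\sqrt{5\delta r\tau}+o(1).$$
Here $o(1)$ is bounded by a function of $n$ and $t$ that tends to zero with $t$.

If $\tau>\zeta r$, the first term on the right is at most $\gamma\tau/8$, by the choice of $\zeta$. Then $\gamma\zeta/8\le o(1)$, which is false for small $t$. Hence $\tau\le\zeta r$, and this also holds when $r=0$. Since $M'\in\mathcal A$ satisfies (3), Lemma 4 and (8) give $\det D\Psi(M')\le G(M')$.

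*Step 4: the weight changes little.* We have $\langle Z,M'-M\rangle=\langle Z,H'-H(M)\rangle\le tn$. Therefore
$$|X-M|^2=|M'-M-\Pi Z|^2\ge|M'-M|^2-2tn .$$
Since $|X-M|\le5\delta\sqrt n$, it follows for $t\le\delta^2$ that $|M'-M|\le6\delta\sqrt n$. Together with (6), this yields
$$\ln\frac{\varphi_Y(M)}{\varphi_Y(M')}\le\beta n\Big(2\sqrt{n/\beta}\cdot6\delta\sqrt n+18\delta^2n\Big)\le\frac{k^2}{10}.$$

*Step 5: integration.* The dilation has Jacobian $(1+\delta)^{\dim\mathcal B}\ge e^{k^2/5}$. By Steps 3 and 4, the injective change of variables $M\mapsto M'$ gives
$$\int_{\mathcal B_+}G\,\varphi_Y\ \ge\ e^{k^2/10}\int_{\mathcal G}\varphi_Y .$$

For fixed $Y$, the procedure of Step 1 depends only on the revealed values. We extend it to all of $\mathcal A$ by declaring failure whenever the current slice meets $\mathcal K$ in a null set. Now integrate the last inequality over the slices, using (F), and then over $Y$. The left side becomes at most the integral in the lemma. By (7), the right side becomes at least $\frac14e^{k^2/10}\operatorname{vol}(\mathcal A\cap\mathcal K)$. □

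### 3.2. Averaging over transcripts

We have seen that $G$ is large on average over any successful slice. Over the whole cone, however, it is small.

**Lemma 6.** *There is a constant $C_1\ge1$ such that, if $n^2\varepsilon\le\frac12e^{-C_1k}$,*
$$\limsup_{t\to0}\mathsf E_\nu G\le4n^2\varepsilon\,e^{C_1k}.$$

**Proof.** The factors $D_r$ are bounded independently of $t$ and tend to 1 pointwise. So Lemma 2 gives $\limsup\mathsf E_\nu G_0\le2n^2\varepsilon$.

For $r\ge1$, use
$$\Delta(\lambda)\le\Delta(\lambda_1,\dots,\lambda_r)\,\Delta(\lambda_{r+1},\dots,\lambda_n)\prod_{i>r}\lambda_i^r .$$
Drop the factors $e^{-n\lambda_l}$ for $l\le r$, as well as the constraint $\lambda_r<\lambda_{r+1}$. The substitution $x_l=(1+\zeta\lambda_l/t)^{-1}$ shows that
$$\int_{0<\lambda_1<\dots<\lambda_r}\Delta\cdot\prod_{l\le r}\Big(1+\frac{\zeta\lambda_l}t\Big)^{-(r+1)}d\lambda=\Big(\frac t\zeta\Big)^{r(r+1)/2}\int_{1>x_1>\dots>x_r>0}|\Delta(x)|\,dx,$$
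and the last integral is at most 1. By dominated convergence,
$$\limsup_{t\to0}\mathsf E_\nu G_r\le\Big(\frac{6\varepsilon}\zeta\Big)^r(8\zeta)^{r(r+1)/2}\,\frac{I_{n-r,r}(\zeta)}{I_{n,0}(0)}.\tag{10}$$

For $z>0$, consider the probability measure proportional to the integrand of $I_{n-r,r}(z)$. Integrate by parts with the vector field $(\lambda_i/(\lambda_i+z))_i$. There are no boundary terms, and we obtain
$$\mathsf E\Big[\sum_{i\le j}\frac z{(\lambda_i+z)(\lambda_j+z)}+r\sum_i\frac{\lambda_i}{(\lambda_i+z)^2}\Big]=n\,\mathsf E\sum_i\frac{\lambda_i}{\lambda_i+z}\le n^2 .$$
Thus $\mathsf E\big(\sum_i(\lambda_i+z)^{-1}\big)^2\le2n^2/z$, and so $\frac d{dz}\ln I_{n-r,r}(z)\le rn\sqrt{2/z}$. Integration gives
$$I_{n-r,r}(\zeta)\le e^{3rn\sqrt\zeta}\,I_{n-r,r}(0).$$

By (2),
$$\frac{I_{n-r,r}(0)}{I_{n,0}(0)}=\frac{n^{r(r+1)/2}\,\Gamma(1/2)^r}{\prod_{i=2}^{2r+1}\Gamma(i/2)}\prod_{j=n-r+1}^n\frac{\Gamma((j+r+1)/2)}{\Gamma(j/2)}\le\Big(\frac{O(n)}r\Big)^{r(r+1)}.$$
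Indeed, each quotient in the last product is at most $n^{(r+1)/2}$, because $(\ln\Gamma)'(x)\le\ln x$. Moreover, $\sum_{i=2}^{2r+1}\ln\Gamma(i/2)\ge r(r+1)\ln r-O(r^2)$ by Stirling's formula.

Now use $n\sqrt\zeta=O(k)$, $\zeta\ge n^{-2}$, and $(x/r)^{r(r+1)}\le e^{2rx}$. They show that (10) is at most $(n^2\varepsilon\,e^{C_1k})^r$ for a suitable $C_1$. Summing over $r$ completes the proof. □

**Theorem 7.** *Let $1\le k\le n$ and $0<n^2\varepsilon\le\frac12e^{-C_1k}$. Let a randomized algorithm make at most $n^2/11$ measurements of $M\sim\nu$ and output a unit vector $v$. Then*
$$\mathsf P\{M\in\mathcal K\text{ and (3) holds}\}\le16\,n^2\varepsilon\,e^{C_1k-k^2/10}.$$

**Proof.** Condition on the random numbers of the algorithm, and let it also measure $Mv$ and $\operatorname{tr}M$. Its slices have codimension at most $n^2/10$. On each of them, (3) holds everywhere or nowhere, and the density of $\nu$ is constant on the positive definite part. By Lemma 5 and (F), the probability in question is at most $4e^{-k^2/10}\mathsf E_\nu G$ for all small $t$. Apply Lemma 6. □

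### 3.3. From eigenvectors to minimization

Call a PDQF *normalized* if $f(0)-f^*$ is at most the smallest eigenvalue of $Q$. Then $|x^*|\le1$. More generally,
$$f(x)-f^*\le\rho^2\,(f(0)-f^*)\quad\Longrightarrow\quad|x-x^*|\le\rho.\tag{11}$$

**Theorem 8.** *There is a constant $C_*\ge1$ with the following property. Let $C_*\le k\le n/C_*$ and $\kappa\ge C_*n^2/k^2$. For every randomized algorithm that makes at most $n^2/20$ exact evaluations and outputs a point $\hat x$, there is a normalized PDQF of condition number at most $\kappa$ on which*
$$\mathsf P\{|\hat x-x^*|\le e^{-C_*k}\}\le e^{-k^2}.$$

**Proof.** Suppose that some algorithm exceeds this probability on all such forms. We use it to contradict Theorem 7, applied with $5k$ in place of $k$.

Put $\delta=k^2/n^2$ and $\varepsilon=e^{-5C_1k}/(2n^2)$. For large $C_*$ we have $\varepsilon\ge e^{-n}$. Let $\eta$ be a small constant, chosen below, and suppose that $M$ lies in the event of Lemma 2. Then the eigenvalues $\mu_i$ of $A=M-\varepsilon I$ satisfy
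$$0\le\mu_1\le\eta\varepsilon,\qquad\delta\le\mu_i\le5\quad(i\ge2),\qquad\sum_{i\ge2}1/\mu_i\le4n^2 .$$
Let $\theta$ be a unit eigenvector for $\mu_1$.

With $\ell=\lfloor n/50\rfloor$, let $p$ be the Fejér polynomial of degree $\ell-1$ given by
$$p(5\sin^2\phi)=\Big(\frac{\sin\ell\phi}{\ell\sin\phi}\Big)^2 .$$
On $[0,5]$ it satisfies $0\le p\le1$ and $xp(x)\le5/\ell^2$. Also $p(\mu_1)\ge1/2$. Applying $p(A)$ to a vector costs at most $n^2/50$ measurements.

Draw $g\sim\mathcal N$ and compute $u=p(A)g/|p(A)g|$. We have $\mathsf E|p(A)g|^2\le1+20n^2/\ell^2=O(1)$ and $\mathsf P\{|g^\top\theta|\ge1/2\}>0.6$. So there is a constant $\omega\in(0,1)$, independent of $\eta$, such that $|u^\top\theta|\ge\omega$ with probability at least $1/2$. Suppose this happens, and define
$$Q=A+\delta uu^\top,\qquad f(x)=x^\top Qx-2\chi\delta\,u^\top x,\qquad\chi=\omega^2/3 .$$
One evaluation of $f$ costs one measurement of $M$.

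We check that $f$ is admissible. If $x=\alpha\theta+w$ with $w\perp\theta$, then
$$x^\top Qx\ge\delta\big(|w|^2+(u^\top x)^2\big),\qquad\omega|\alpha|\le|u^\top x|+|w|.$$
Hence $(\delta\omega^2/3)I\preceq Q\preceq6I$, and the condition number is at most $\kappa$ for large $C_*$.

Let $y=\theta/(u^\top\theta)$, so that $1\le|y|\le1/\omega$. From $Qy=\delta u+\mu_1y$ and $x^*=\chi\delta Q^{-1}u$ we get
$$|x^*/\chi-y|=\mu_1|Q^{-1}y|\le3\eta n^2\varepsilon\,|y|/\omega^2 .$$
For $\eta\le\omega^2/16$ this gives $|x^*|\le2\chi/\omega$. Thus $f(0)-f^*=\chi\delta\,u^\top x^*\le\delta\omega^2/3$, and $f$ is normalized.

Run the algorithm on $f$, and compute $v'=p(A)\hat x/\chi$. The total number of measurements is at most $n^2/20+2n^2/50<n^2/11$. Suppose that $|\hat x-x^*|\le e^{-C_*k}$. If $C_*$ is large in terms of $\eta$, then $\hat x/\chi=y+z$ with
$$|z|\le4\eta n^2\varepsilon\,|y|/\omega^2\le|y|/4 .$$
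It follows that $|v'|\ge|y|/4$ and
$$|Av'|\le\mu_1|y|+\frac{5|z|}{\ell^2}\le\eta\varepsilon\Big(1+\frac{20n^2}{\ell^2\omega^2}\Big)|y|.$$
Choose the constant $\eta$ so small that this is at most $\varepsilon|y|/8$. Then $v=v'/|v'|$ satisfies (3).

Altogether, $M\in\mathcal K$ and (3) hold with probability at least $\eta n^2\varepsilon\,e^{-2k^2}/30$. Theorem 7 bounds this probability by $16n^2\varepsilon\,e^{5C_1k-5k^2/2}$. For $k\ge C_*$ with $C_*$ large, this is a contradiction. □

## 4. Strategies with bounded memory

We now return to the strategies of Definition 1. In Sections 4.1 and 4.2 we fix an $S$-bit strategy and assume
$$n\ge C,\qquad\kappa\ge C,\qquad n\log_2n\le S\le n^2/C,\tag{12}$$
where $C$ is a sufficiently large constant. A strategy with fewer bits can be padded to meet the lower bound on $S$. Put
$$k=\max\big\{n\sqrt{C_*/\kappa},\ 3\sqrt S\big\},\qquad L=\Big\lfloor\frac{n^2}{40q}\Big\rfloor,\qquad K=C_*k+\ln(4nL).$$
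Then $k$ satisfies the assumptions of Theorem 8, $K=O(k)$, and $qL\ge n^2/80$. A *phase* consists of $L$ generations. We write $d_j=|c_j-x^*|$.

### 4.1. Gain in a single phase

The following bound holds for every state, in particular for the best state that adaptation could ever produce.

**Lemma 9.** *There is a matrix $Q\succ0$ of condition number at most $\kappa$ such that, for every $x^*$ and every initial state with $d_0>0$,*
$$\mathsf P\Big\{\min_{j\le L}d_j\le e^{-K}d_0\Big\}\le e^{-n}.$$

**Proof.** Consider the following black-box algorithm. It chooses $s\in\{0,1\}^S$, a point $c$ in the ball of radius $2n^4$ about the origin, and $j\in\{0,\dots,L-1\}$, all uniformly and independently. It runs the strategy for $j$ generations from the state $(c,a(s),s)$ and outputs the search point. This takes at most $(q+1)L\le n^2/20$ evaluations. Let $Q$ be the matrix of the form that Theorem 8 provides for this algorithm.

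For fixed $Q$, the function $F$ in Definition 1 depends only on $(c-x^*)/\sigma$. The process is therefore invariant under translation and scaling. Let $h(z,s)$ be the probability that the strategy, started in $(x^*+z,a(s),s)$, has $d_j\le e^{-C_*k}$ for some $j<L$. This does not depend on $x^*$. The form from Theorem 8 has $|x^*|\le1$, and the starting ball has volume at most $(4n^4)^n$. Thus
$$\sum_s\int_{|z|\le n^4}h(z,s)\,dz\le L\,2^S(4n^4)^ne^{-k^2}.\tag{13}$$

Now start from any state. By (G), a given move has $|m|>2n$ with probability at most $2^S2^{n/2}e^{-n^2}\le e^{-n^2/2}$. Suppose that no such move occurs in the phase, and that the event of the lemma occurs.

Let $i<L$ be the first index with $|c_{i+1}-c_i|\ge d_0/(2L)$. Such an index exists because $e^{-K}<1/2$. For $j\le i$ we have $d_0/2\le d_j\le3d_0/2$, so the target is reached after time $i$. Furthermore, $\sigma_i\ge d_0/(4nL)$. Hence the following three statements hold.

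- The move from $c_i$ to $c_{i+1}$ is nonzero.
- The vector $z=(c_{i+1}-x^*)/\sigma_i$ satisfies $|z|\le6nL+2n\le n^4$.
- We have $d_j\le\sigma_ie^{-C_*k}$ for some $j$ with $i<j\le i+L$.

For a fixed $i$, we bound the probability that all three hold. Given the history up to time $i+1$, the third statement has probability $h(z,s_{i+1})\le\sum_sh(z,s)$, by invariance. Given the history up to time $i$, the law of $z$ restricted to nonzero moves has density at most $2^S$, by (G). So the probability is at most $2^S$ times (13).

Summing over $i$, the event of the lemma has probability at most
$$Le^{-n^2/2}+L^2\,4^S(4n^4)^ne^{-k^2}.$$
Since $k^2\ge9S$ and $S\ge n\log_2n$, this is at most $e^{-n}$. □

### 4.2. Multi-phase behavior

It remains to rule out that the rare good phases gain enough to change the rate. This leads to our main result.

**Theorem 10.** *Assume (12). For every $S$-bit strategy there is a matrix $Q\succ0$ of condition number at most $\kappa$ such that, for every optimum $x^*$ and every initial state with $c_0\ne x^*$, the rate is almost surely at most*
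$$O\Big(\max\Big\{\frac1{n\sqrt\kappa},\ \frac{\sqrt S}{n^2}\Big\}\Big).$$

**Proof.** Take $Q$ from Lemma 9, and let $x>0$. If $d_j>0$ and $d_{j+1}\le e^{-x}d_j$, then the move $m$ is nonzero. Moreover, the component of $m/|m|$ orthogonal to $c_j-x^*$ has length at most $e^{-x}$. For a uniformly random direction this has probability at most $ne^{-x}$, since a single coordinate has density at most $n/2$. By (G), conditionally on the past,
$$\mathsf P\{\ln(d_j/d_{j+1})\ge x\}\le2^Sne^{-x}.$$
So $d_j>0$ for all $j$ almost surely, and the positive part of $\ln(d_j/d_{j+1})$ has conditional second moment $O(S^2)$.

Let $X_i=\max_{0\le j\le L}\ln(d_{iL}/d_{iL+j})\ge0$ be the largest gain within phase $i$. Conditionally on the history before that phase, $\mathsf EX_i^2=O(L^2S^2)=O(n^8)$. By Lemma 9 and the Cauchy–Schwarz inequality, under the same conditioning,
$$\mathsf EX_i\le K+O(n^4e^{-n/2})\le K+1 .$$
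The strong law for martingale differences with bounded variances gives $\limsup_N N^{-1}\sum_{i<N}X_i\le K+1$ almost surely. Since $\ln(d_0/d_j)\le\sum_{i\le j/L}X_i$, we conclude that
$$\limsup_{j\to\infty}\frac{\ln(d_0/d_j)}{qj}\le\frac{K+1}{qL}=O(k/n^2).$$
Finally, $f(c_j)-f^*$ lies between two fixed positive multiples of $d_j^2$. □

### 4.3. Matching strategies

Classical methods show that the bound has the right order for small $S$, and that nearly quadratic memory is enough to remove $\kappa$ from the rate. These strategies use the values of $F$, not only comparisons.

**Theorem 11.** *On all PDQFs of condition number at most $\kappa$, from every $c_0\ne x^*$ and $\sigma_0>0$ and a fixed initial string,*

*(a) if $\kappa\le n$, a strategy with $O(n\log n)$ bits has rate $\Omega(1/(n\sqrt\kappa))$;*

*(b) a strategy with $O(n^2\log(n\kappa))$ bits has rate $\Omega(1/n)$.*

**Proof.** The function $F$ has Hessian $2Q$ and minimizer $m^*=(x^*-c)/\sigma$. Suppose that each generation can compute $\hat m$ with $|\hat m-m^*|\le\eta|m^*|$, where $\eta\le1/8$. If $|\hat m|>2$, stay and double $\sigma$. Otherwise, choose $m$ uniformly in the ball of radius $\eta$ about $\hat m$, and multiply $\sigma$ by $4\eta$.

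The first case cannot persist, since it halves $|m^*|$. In the second case $|m^*|\le3$, so $|m-m^*|\le4\eta$, and the next generation has $|m^*|\le1$. From then on only the second case occurs, and $d_j\le\sigma_j$. So the rate is $\Omega(\ln(1/\eta)/q)$. Nonzero moves have length at most 3 and density at most $(\sqrt n/\eta)^n$. Hence (G) holds with $S=O(n\log(n/\eta))$.

For (a), take $\eta=1/(8\kappa)$. Central differences give an exact gradient of $F$ from $2n$ evaluations. The conjugate gradient method finds $\hat m$ with $O(\sqrt\kappa\ln(\kappa/\eta))$ gradients [11]. Thus $q=O(n\sqrt\kappa\ln(1/\eta))$, which is at most $n^2/40$.

For (b), take $\eta=1/8$ and $q=O(n)$. During the first $n$ generations, stay and read one row of $Q$ per generation by finite differences. Store the ratios $Q_{ij}/Q_{11}\in[-\kappa,\kappa]$ with absolute error at most $1/(9n\kappa)$. The stored matrix $\tilde Q$ differs from $Q/Q_{11}$, in operator norm, by at most a ninth of the smallest eigenvalue of the latter. In each later generation, measure $Q_{11}$ and $\nabla F(0)=-2Qm^*$. Then $\hat m=\tilde Q^{-1}Qm^*/Q_{11}$ has the required accuracy. □

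Theorems 10 and 11 together give the following.

**Corollary 12.** *Consider the best rate that an $S$-bit strategy can guarantee on all PDQFs of condition number at most $\kappa$, and let $C$ be a sufficiently large constant.*

*(a) For $\kappa\ge C$ and $Cn\log_2n\le S\le n^2/\kappa$, this rate is $\Theta(1/(n\sqrt\kappa))$.*

*(b) For $\kappa=\mathrm{poly}(n)$ with $\kappa\to\infty$, a rate of $\Omega(1/n)$ requires $S=\Omega(n^2)$, and it is attained with $S=O(n^2\log n)$.*

### 4.4. Arbitrary algorithms with advice

Invariance and condition (G) were used to handle a run that continues forever. They can be dropped if the stored model has to serve for any starting point and any optimum.

An *algorithm with $S$ bits of advice* is a family $(\mathsf A_s)_{s\in\{0,1\}^S}$ of randomized black-box algorithms. Each has unlimited working memory and receives a starting point. The advice $s$ may be an arbitrary function of $Q$.

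**Theorem 13.** *There is a constant $C$ with the following property. Let $n,\kappa\ge C$, $1\le S\le n^2/C$, and $b\ge1$. Let each $\mathsf A_s$ make at most $T$ evaluations. Suppose that for every $Q\succ0$ of condition number at most $\kappa$ there is an $s$ such that, for every $x^*$, $f^*$ and starting point, $\mathsf A_s$ reduces the approximation error to a $2^{-b}$-fraction with probability at least $1/2$. Then*
$$T=\Omega\big(\min\{\,n^2,\ b\,n\sqrt\kappa,\ b\,n^2/\sqrt S\,\}\big).$$

**Proof.** Let $k=\max\{C_*,\,n\sqrt{C_*/\kappa},\,\sqrt{S+1}\}$ and $j=\lceil3C_*k/b\rceil$. For large $C$, Theorem 8 applies to this $k$.

Guess $s$ uniformly. Starting at the origin, call $\mathsf A_s$ a total of $4j$ times, each time from the best point found so far. If the guess is right, the expected number of calls needed for $j$ successes is at most $2j$. So, with probability at least $1/2$, the error is reduced to a fraction $2^{-bj}\le e^{-2C_*k}$.

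By (11), on every normalized form of condition number at most $\kappa$ we obtain $|\hat x-x^*|\le e^{-C_*k}$ with probability at least $2^{-S-1}>e^{-k^2}$. Theorem 8 therefore forces $4j(T+2)>n^2/20$, which is the claim. □

A product with $Q$ can be simulated by $O(n)$ evaluations. Dividing the bound by $n$ thus gives a lower bound on the number of matrix–vector products that a linear solver needs when it is equipped with any $S$-bit preconditioner, stored and applied in any way.

## 5. Conclusion

The analysis in [13] showed that the (1+1) ES with isotropic mutations settles into slow progress on an ill-conditioned form. We have shown that some slowdown of this kind persists for every strategy in the sense of Definition 1 with $o(n^2)$ bits of memory, whatever it stores and however long it adapts. Between $O(n\log n)$ and $n^2/\kappa$ bits, additional memory does not improve the order of the worst-case rate at all. In this sense the quadratic size of the model in CMA is necessary.

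These are worst-case results, and the constants have not been optimized. They do not conflict with the success of small models on forms with special structure. They also count bits, so they do not cover strategies that store their parameters as exact real numbers.

The best rate for $S$ between $n^2/\kappa$ and $n^2$ remains open. In particular, we do not know whether the term $n^2/\sqrt S$ can be increased by using another family of forms.
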